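# The smoothed complexity of understanding continuous-time neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Srivastava proved that it is PSPACE-hard to simulate a recurrent circuit of threshold neurons in discrete time, and deduced that it is PSPACE-hard to find the neurons that are vital for its behavior. We ask which feature of the wiring is responsible once neurons integrate their inputs in continuous time and their thresholds are not exactly tuned.

We study leaky neurons with conduction delays, arbitrary nondecreasing activation functions, and no reset. Our main result concerns circuits with no *negative* feedback loop. From any fixed initial state, and with high probability over a small random perturbation of the thresholds, such a circuit settles in polynomial time. The polynomial is in the number of neurons, the largest total input weight, and the inverses of the perturbation size and of the smallest time constant. For excitatory circuits the bound is nearly linear in the number of neurons. The proof also gives a quantitative counterpart of Hirsch's generic convergence theorem: bounded solutions of an $n$-dimensional cooperative differential equation with a random constant input settle in time nearly linear in $n$, with no dependence on irreducibility or on Lipschitz constants.

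For threshold neurons with perturbed thresholds we obtain three regimes. In excitatory circuits, both simulation and finding the vital neurons take smoothed polynomial time. With one negative loop, both problems are PSPACE-hard. With inhibition but no negative loop, simulation takes smoothed polynomial time, while finding the vital neurons remains PSPACE-hard when weights are given in binary.

## 1 Introduction

### 1.1 Background

A standard way to study a neural circuit is to silence some of its neurons and see whether a behavior survives. Ramaswamy [12] formalized the goals of such experiments. A set of neurons is a *degenerate circuit* if it reproduces the behavior when all other neurons are silenced, and a neuron is *vital* if it lies in every degenerate circuit. He proved that several problems about these objects are NP-hard.

Sharma and Srivastava [13] raised four of these bounds to PSPACE-hardness. They showed that it is already PSPACE-hard to decide whether the output neuron ever fires, and attributed this to recurrence. In their reduction, feedback drives a counter for exponentially many steps.

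Their model also has an implicit clock, since every neuron responds instantly and every signal takes exactly one time unit. A neuron with a positive membrane time constant behaves differently. Lowering its threshold makes it switch on earlier and switch off later, and these shifts accumulate around a loop. It is therefore natural to ask which recurrent circuits can sustain a long computation when their thresholds are imprecise. One may also ask whether understanding a circuit is hard only because simulating it is hard. We study both questions by smoothed analysis [17].

### 1.2 Our contributions

We use the leaky model with delays (see, e.g., [10]). Neuron $v$ has a potential $x_v$ and an output $y_v$, which obey

$$
\tau_v\,\dot x_v(t)=-x_v(t)+\sum_u w_{uv}\,y_u(t-d_{uv}),
\tag{1}
$$

$$
y_v(t)=\varphi_v\big(x_v(t)-\theta_v\big).
\tag{2}
$$

Each $\varphi_v:\mathbb R\to[0,1]$ is nondecreasing and may be discontinuous. Time is scaled so that $d_{uv}\in(0,1]$ and $\tau_v\in[\tau,1]$, where $\tau>0$. There are $n$ neurons, and $W\ge1$ bounds both $\sum_u|w_{uv}|$ and $|x_v(0)|$. With step functions and unit delays, the update rule of [13] is the formal case $\tau_v=0$.

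A circuit is *excitatory* if no weight is negative. A *negative loop* is a directed cycle with an odd number of negative weights. A set of neurons is *$\varepsilon$-settled at time $T$* if each of its potentials and outputs varies by at most $\varepsilon$ on $[T,\infty)$. For threshold neurons and $\varepsilon<1$, this means that no output ever changes again. Throughout, $C$ denotes an absolute constant, not always the same one.

**Theorem 1.1.** *Fix a circuit and its initial state. Let $\sigma,\delta,\varepsilon\in(0,1]$ and $\mathcal L=\log\frac{2nW}{\tau\sigma\delta\varepsilon}$.*

*(a) Suppose the circuit is excitatory, and lower all thresholds by one common amount drawn uniformly from $[0,\sigma]$. With probability at least $1-\delta$, the circuit is $\varepsilon$-settled at time $C\,\frac{nW}{\tau\sigma\delta}\,\mathcal L$.*

*(b) Suppose the circuit has no negative loop, and lower the thresholds by independent amounts drawn uniformly from $[0,\sigma]$. With probability at least $1-\delta$, the circuit is $\varepsilon$-settled at time $C\,\frac{n^3W}{\tau\sigma\delta}\,\mathcal L$.*

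*In both cases the potentials and outputs converge almost surely.*

The bounds do not depend on the steepness of the $\varphi_v$, on the smallest weight or delay, or on the number of positive loops. For $W=1$, part (a) is optimal up to the factor $\mathcal L$ in the parameter range of Proposition 4.4. Corollary 5.2 gives the analogous result for general cooperative differential equations.

The proof compares a circuit with a slightly more excitable copy. The copy dominates the original, and also its time shifts within a range that keeps growing. Hence a circuit that keeps moving must be very sensitive to its thresholds. But the potentials are bounded and monotone in the thresholds, so high sensitivity is rare.

**Theorem 1.2.** *For circuits of threshold neurons with no negative loop, perturbed as in Theorem 1.1(b), there is an algorithm that decides whether the output neuron ever fires. It is correct with probability at least $1-\delta$ over the perturbation. Its running time is polynomial in the input length, $W$, $1/\tau$, $1/\sigma$ and $1/\delta$.*

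We refer to such a guarantee as *smoothed polynomial time*. In the other direction, call a problem *robustly PSPACE-hard* if the reduction remains correct when each threshold is changed arbitrarily by at most $1/16$. Such a problem has no smoothed polynomial time algorithm unless PSPACE = BPP.

**Theorem 1.3.** *Fix a rational $\tau\in(0,1/300]$. Consider circuits of threshold neurons with unit delays, time constants $\tau$, and $W=2$, with the initial state given as part of the input.*

*(a) With unperturbed thresholds, simulation is PSPACE-hard for excitatory circuits.*

*(b) Simulation is robustly PSPACE-hard for circuits with one negative weight and one negative loop.*

*(c) For circuits with one negative weight and no negative loop, it is robustly PSPACE-hard to decide whether a given neuron is vital, and to decide whether there is a degenerate circuit of at most a given size.*

*Parts (a) and (b) use weights $\pm1$ and degree at most $4$. Part (c) uses unbounded in-degree and exponentially small weights, written in binary.*

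Thus neither the perturbation nor the hypothesis on loops can be dropped from Theorem 1.2. Together with Corollary 5.1, these results give the following picture for perturbed threshold circuits.

| Circuits | Simulation | Finding the vital neurons |
|---|---|---|
| excitatory | smoothed polynomial time | smoothed polynomial time |
| no negative loop | smoothed polynomial time | robustly PSPACE-hard |
| at most one negative loop | robustly PSPACE-hard | robustly PSPACE-hard |

In the middle row, the outcome of any silencing experiment chosen in advance is easy to predict. The hardness arises because one of the exponentially many possible experiments cancels the perturbation almost exactly.

Biological circuits generally do contain negative loops, and a reset after a spike is itself negative feedback. Our upper bounds locate the source of the hardness. They make no claim about such circuits.

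### 1.3 Related work

The principle that sustained oscillation requires a negative loop is associated with Thomas [19]. Hirsch [8] proved that almost every bounded trajectory of an irreducible cooperative system approaches the set of equilibria, and he applied this theory to neural networks and their cascades in [9]. See [15] for delay equations, [5] for measure-theoretic versions in infinite dimensions, and [2] for systems without negative loops. These results do not bound the settling time. Sontag [16] gives finite-time estimates on the alignment of tangent vectors in cooperative systems. We know of no earlier settling bound for general cooperative systems that is polynomial in the dimension.

Hirsch's theorem concerns generic initial states, whereas we randomize a parameter. Excitatory networks with delay and a small time constant are known to have very long oscillatory transients [11], and the ring in Section 4.2 is an example of this kind.

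Smoothed polynomial convergence is known for sequentially updated threshold networks with symmetric weights on the complete graph [1]. That proof uses an energy function, which our circuits need not have. On the hardness side, Chistikov et al. [4] show that synchronous majority dynamics on directed graphs is PSPACE-complete, so inhibition is unnecessary in discrete time. Šíma and Orponen [14] simulate discrete networks by continuous-time networks with weights of both signs.

Several ingredients of our proofs are classical. Comparing a solution with its translates is the sliding method [3], and trading a vertical gap for a shift is familiar from travelling fronts [6]. Exploiting the almost-everywhere differentiability of a monotone function of a parameter is in the spirit of Struwe's monotonicity trick [18]. The change of signs in Section 3.3 is standard [2, 15], as is dual-rail coding [7].

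## 2 Preliminaries

Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.

**Definition 2.1 (Neural circuit).** A *circuit* is a directed graph with a designated output neuron $O$. Each edge $(u,v)$ has a weight $w_{uv}\neq0$ and a delay $d_{uv}$. Each neuron $v$ has parameters $\tau_v,\theta_v,\varphi_v$ and an initial potential $x_v(0)$, as in Section 1.2. We put $x(t)=x(0)$ for $t\in[-1,0]$. Equation (2) holds for all $t\ge-1$, and (1) holds for almost all $t\ge0$, with $x$ absolutely continuous. The sum in (1) is the *drive* of $v$.

Since the delays are positive, there is a unique solution, obtained by integrating (1) over successive intervals of length $\min d_{uv}$. It is Borel in $(t,\theta)$. Every potential stays in $[-W,W]$ and is therefore $(2W/\tau)$-Lipschitz in time.

**Definition 2.2 (Threshold circuit).** A *threshold neuron* has $\varphi_v(r)=1$ for $r\ge0$ and $\varphi_v(r)=0$ otherwise. It is *on*, or *fires*, when $y_v=1$. A circuit of threshold neurons is *non-trivial* if $O$ fires at some time $t\ge0$.

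**Definition 2.3 (Degenerate circuits and vital neurons [12, 13]).** *Silencing* $v$ replaces $\varphi_v$ by $0$. A set of neurons containing $O$ is a *degenerate circuit* if silencing all the other neurons does not change whether the circuit is non-trivial. A neuron $v\ne O$ is *vital* if it belongs to every degenerate circuit.

In [13] the stimulus is the initial activity of one input neuron. Here it is the whole vector $x(0)$.

### 2.1 The problems

All numerical data are rational. In the smoothed setting, an algorithm may read the perturbation to any precision, paying for each bit.

**Problem 1 (Simulation).** INPUT: a threshold circuit. OUTPUT: whether it is non-trivial.

**Problem 2 (Vital-Neuron).** INPUT: a threshold circuit and a neuron $v$. OUTPUT: whether $v$ is vital.

**Problem 3 (Degenerate-Circuit).** INPUT: a threshold circuit and an integer $N$. OUTPUT: whether some degenerate circuit has at most $N$ neurons.

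Our reductions start from the following result.

**Theorem 2.4 (Sharma and Srivastava [13]).** *The following problem is PSPACE-hard. The input is a network of $m$ Boolean threshold functions of degree at most $6$, with synchronous update map $\Phi:\{0,1\}^m\to\{0,1\}^m$, a state $\omega$ with a single $1$, and an output coordinate. Decide whether that coordinate of $\Phi^k(\omega)$ equals $1$ for some $k$.*

If such a $k$ exists, then there is one with $k\le2^m$.

## 3 Settling of neural circuits without negative loops

In this section we prove Theorems 1.1 and 1.2. We begin with a statement about families of curves, which contains the main argument.

### 3.1 Ordered families

**Definition 3.1 (Ordered family).** Let $J$ be a compact interval, let $\Lambda,R>0$, and let $\tau\in(0,1]$. Curves $z^s:[0,\infty)\to\mathbb R^n$, $s\in J$, form an *ordered family* if the following hold for all $s<s'$ in $J$ and all coordinates $v$.

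* **(F1)** Every curve is $\Lambda$-Lipschitz in each coordinate.
* **(F2)** The gap $\Delta=z^{s'}-z^s$ satisfies $0\le\Delta_v(t)\le R$. Further, $\Delta_v(t)\le e\,\Delta_v(t')$ whenever $t\le t'\le t+\tau$.
* **(F3)** Let $|a|\le1$ and $t_0\ge1$. If $z^s(t+a)\le z^{s'}(t)$ for all $t\in[t_0,t_0+1]$, then this inequality holds for all $t\ge t_0$, and
$$z^s(t+a)\le z^{s'}(t)-\tfrac12(s'-s)\qquad\text{for all }t\ge t_0+2.$$

**Theorem 3.2.** *Let $(z^s)$ be an ordered family and let $\beta,\varepsilon>0$. For all $s\in J$ outside a set of measure at most $\beta$, every coordinate of $z^s$ has total variation at most $\varepsilon$ on $[T,\infty)$, where*
$$T=C\,\frac{nR}{\tau\beta}\,\log\Big(2+\frac{nR\Lambda}{\tau\beta\varepsilon}\Big).$$

*Proof.* Taking $a=0$ and $t_0=1$ in (F3) gives

$$z^{s'}(t)-z^s(t)\ge\tfrac12(s'-s)\qquad(t\ge3).\tag{3}$$

In particular $|J|\le2R$. We may assume $\beta\le2R$, since otherwise there is nothing to prove.

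For $k\ge1$, let $G_k=\{5k+j\tau:1\le j\le\lceil5/\tau\rceil\}$, and define the *sensitivity*

$$U_k(s)=e\sum_v\sum_{t\in G_k}\frac{\partial}{\partial s}z_v^s(t).$$

By (F2), each function $s\mapsto z^s_v(t)$ is nondecreasing and increases by at most $R$. Its derivative therefore exists almost everywhere and has integral at most $R$. Hence all the $U_k(s)$ are defined for almost every $s$, and

$$\int_JU_k(s)\,ds\le Q:=\frac{17nR}{\tau}.\tag{4}$$

Fix such an $s$ in the interior of $J$. By (3), $U_k\ge1$.

Say that there is a *lead $A$ at time $t_0\ge1$* if, for all sufficiently small $h>0$,

$$z^s(t+a)\le z^{s+h}(t)\qquad\text{for all }t\ge t_0\text{ and }|a|\le Ah.$$

A lead at one time is also a lead at all later times. By (F2), there is a lead $0$ at time $1$. The next two claims show that slow motion increases the lead, and that a large lead forces slow motion.

**Claim 3.3.** *Suppose there is a lead $A$ at time $t_0$, and each coordinate of $z^s$ is $\lambda$-Lipschitz on $[t_0+2,t_0+5]$. Then there is a lead $A+\frac1{2\lambda}$ at time $t_0+3$.*

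Let $|b|\le(A+\frac1{2\lambda})h$, and choose $a$ with $|a|\le Ah$ and $|b-a|\le\frac h{2\lambda}$. For small $h$ we have $|a|,|b|\le1$. For $t\in[t_0+3,t_0+4]$, the Lipschitz bound and the second conclusion of (F3) give

$$z^s(t+b)\le z^s(t+a)+\frac h2\le z^{s+h}(t).$$

The first conclusion of (F3) extends this to all $t\ge t_0+3$. This proves the claim.

**Claim 3.4.** *If there is a lead $A>0$ at time $5k$, then each coordinate of $z^s$ is $(U_k/A)$-Lipschitz on $[5k,5k+5]$.*

Let $t$ be a point of this interval at which $z_v^s$ is differentiable. Choose $t'\in G_k$ with $t\le t'\le t+\tau$. By the lead and (F2), for small $h$,

$$z^s_v(t\pm Ah)-z_v^s(t)\le z_v^{s+h}(t)-z^s_v(t)\le e\big(z_v^{s+h}(t')-z_v^s(t')\big).$$

Dividing by $h$ and letting $h\to0$ gives $A|\dot z_v^s(t)|\le U_k$. Since $z^s_v$ is absolutely continuous by (F1), the claim follows.

By (F1) and the two claims, there is a lead $A_k$ at time $5k$, where

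$$A_1=\frac1{2\Lambda},\qquad A_{k+1}=A_k+\max\Big\{\frac1{2\Lambda},\frac{A_k}{2U_k}\Big\}.$$

As $\ln(1+\frac1{2U})\ge\frac1{3U}$ for $U\ge1$, we obtain

$$A_k\ge\frac k{2\Lambda},\qquad A_{k+1}\ge A_k\exp\Big(\frac1{3U_k}\Big).\tag{5}$$

It remains to combine (4) and (5). Let $K$ be a positive integer, to be chosen below. For $i\ge0$ put

$$K_i=2^iK,\qquad S_i=\sum_{K_i\le k<K_{i+1}}U_k,\qquad \mu_i=3\Big(\frac32\Big)^i\frac Q\beta.$$

By (4) and Markov's inequality, the set of $s$ with $S_i>K_i\mu_i$ for some $i$ has measure at most $\sum_iQ/\mu_i=\beta$. Let $s$ lie outside this set. By the Cauchy–Schwarz inequality,

$$\sum_{K_i\le k<K_{i+1}}\frac1{U_k}\ge\frac{K_i^2}{S_i}\ge\frac{K_i}{\mu_i}.$$

Writing $\gamma=K\beta/(9Q)$, we deduce from (5) that

$$A_{K_{i+1}}\ge\frac{K_i}{2\Lambda}\exp\big((4/3)^i\gamma\big).$$

By Claim 3.4, the variation of any coordinate on $[5K_{i+1},5K_{i+2}]$ is then at most

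$$\frac{5S_{i+1}}{A_{K_{i+1}}}\le\frac{90\Lambda Q}\beta\Big(\frac32\Big)^i\exp\big(-(4/3)^i\gamma\big).$$

Suppose $\gamma\ge4$. Since $(4/3)^i\ge1+i/3$, the right side is at most $(90\Lambda Q/\beta)\,2^{-i}e^{-\gamma}$. Summing over $i$, the variation on $[10K,\infty)$ is at most $(180\Lambda Q/\beta)\,e^{-\gamma}$.

Take the least $K$ for which $\gamma\ge\max\{4,\ln\frac{180\Lambda Q}{\beta\varepsilon}\}$. Since $Q/\beta\ge1$, we have $10K\le T$ for a suitable constant $C$. ∎

### 3.2 Excitatory circuits

For later use we allow an external input. A *driven excitatory circuit* has nonnegative weights and obeys (2) together with

$$\tau_v\dot x_v(t)=-x_v(t)+\sum_uw_{uv}\,y_u(t-d_{uv})+g_v(t).\tag{6}$$

Here $g$ is Borel, and we require that the total drive lie in $[-W,W]$ for all values of the outputs in $[0,1]$. For $s\in\mathbb R$, write $(x^s,y^s)$ for the solution with thresholds $\theta-s$.

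**Lemma 3.5 (Comparison).** *Let $s\le s'$, and let $(x,y)$ and $(x',y')$ both satisfy (6) for $t\ge t_0$. Suppose that*
$$y\le\varphi(x-\theta+s)\quad\text{and}\quad y'\ge\varphi(x'-\theta+s')\qquad\text{for }t\ge t_0-1,$$
*and that $x+s\le x'+s'$ on $[t_0-1,t_0]$. Then $y\le y'$ and $x+s\le x'+s'$ at all later times. Moreover, for $t_0\le t\le t'$,*

$$(x'_v-x_v)(t')\ge e^{-(t'-t)/\tau_v}\,(x'_v-x_v)(t).\tag{7}$$

*Proof.* Let $d$ be the smallest delay and let $D=x'-x$. The hypotheses give $y\le y'$ on $[t_0-1,t_0]$. Suppose $y\le y'$ up to time $t_1\ge t_0$. Since the weights are nonnegative, $\tau_v\dot D_v\ge-D_v$ almost everywhere on $[t_0,t_1+d]$, which gives (7) on that interval. As $D(t_0)\ge-(s'-s)$, we get $D\ge-(s'-s)$ there. Hence $y\le y'$ up to time $t_1+d$, and the lemma follows by induction. ∎

Taking $t_0=0$ shows that $x^s(t)$ and $y^s(t)$ are nondecreasing in $s$. We will use the following elementary fact. If $f:\mathbb R\to\mathbb R$ is nondecreasing with range in an interval of length $L$, then

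$$\int_{\mathbb R}\big(f(s+\eta)-f(s-\eta)\big)\,ds\le2\eta L.\tag{8}$$

The next lemma says that small errors can be absorbed into the thresholds.

**Lemma 3.6.** *Let $(\tilde x,\tilde y)$ have the given initial state and satisfy (6) with $\tilde g$ in place of $g$. Suppose that*
$$\varphi(\tilde x-\theta+s-\eta')\le\tilde y\le\varphi(\tilde x-\theta+s+\eta')\qquad(t\ge-1).$$
*Suppose also that, for each $v$, either $\sup|\tilde g_v-g_v|\le\eta$ or $\int|\tilde g_v-g_v|\le\tau\eta$. Then, with $\rho=\eta+\eta'$,*
$$y^{s-\rho}\le\tilde y\le y^{s+\rho},\qquad x^{s-\rho}-\eta\le\tilde x\le x^{s+\rho}+\eta.$$
*The same holds with all times restricted to an interval $[-1,T]$.*

*Proof.* Let $E_v$ vanish for $t\le0$ and solve $\tau_v\dot E_v=-E_v+\tilde g_v-g_v$ for $t\ge0$. Either hypothesis gives $|E_v|\le\eta$. Put $x=\tilde x-E$. Then $(x,\tilde y)$ satisfies (6) with input $g$, and $\tilde y$ lies between $\varphi(x-\theta+s-\rho)$ and $\varphi(x-\theta+s+\rho)$. Apply Lemma 3.5 twice with $t_0=0$. ∎

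**Lemma 3.7.** *Consider a driven excitatory circuit with $m$ neurons, and let $\eta,\beta\in(0,1]$. Suppose each $g_v$ varies by at most $\eta$ on $[t_*,\infty)$, where $t_*\ge0$. Then, for all $s\in[0,1]$ outside a set of measure at most $3\beta$, the solution $(x^s,y^s)$ is $(16mW\eta/\beta)$-settled at time*
$$T=t_*+C\,\frac{mW}{\tau\beta}\log\frac{2mW}{\tau\beta\eta}.$$

*Proof.* Let $(\hat x^s,\hat y^s)$ be the solution with the frozen input $g(\min\{t,t_*\})$, and put $\hat z^s=\hat x^s-\theta+s$. We check that the curves $t\mapsto\hat z^s(t_*+t)$, $s\in[-1,2]$, form an ordered family with $\Lambda=2W/\tau$ and $R=2W+3$.

Property (F1) is clear. Property (F2) follows from (7), since $\tau_v\ge\tau$.

For (F3), measure time from $t_*$. The input is then constant, so the shifted pair $(\hat x^s(\cdot+a),\hat y^s(\cdot+a))$ satisfies (6) from time $t_0+1$ on. Apply Lemma 3.5 from that time. It gives the first conclusion of (F3), and (7) gives

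$$\hat x_v^{s'}(t)-\hat x_v^s(t+a)\ge-(s'-s)\,e^{-(t-t_0-1)/\tau_v}.$$

Since $\tau_v\le1$, the right side is at least $-\frac12(s'-s)$ for $t\ge t_0+2$. This is the second conclusion.

We return to the original time variable and apply Theorem 3.2 with $\varepsilon=\eta$. For $s\in[0,1]$ outside a set of measure $2\beta$, both $\hat z^{s-\eta}$ and $\hat z^{s+\eta}$ vary by at most $\eta$ on $[T,\infty)$. Lemma 3.6, with $\eta'=0$, gives

$$\hat z^{s-\eta}\le x^s-\theta+s\le\hat z^{s+\eta}.$$

Since $\hat z^{r}+\eta\le\hat z^{r+\eta}$ for every $r$, it follows that

$$\hat z^{s-2\eta}(T)\le x^s(t)-\theta+s\le\hat z^{s+2\eta}(T)\qquad\text{for all }t\ge T.$$

So on $[T,\infty)$ every potential and every output varies by at most

$$\Gamma(s)=\sum_v\Big(\hat z_v^{s+2\eta}(T)-\hat z_v^{s-2\eta}(T)+\hat y_v^{s+2\eta}(T)-\hat y_v^{s-2\eta}(T)\Big).$$

By (8), $\int_0^1\Gamma\le m(4\eta+8W\eta+4\eta)\le16mW\eta$. Hence $\Gamma\le16mW\eta/\beta$ outside a further set of measure $\beta$. ∎

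*Proof of Theorem 1.1(a).* Apply Lemma 3.7 with $g=0$, $t_*=0$, $\beta=\sigma\delta/3$ and $\eta=\varepsilon\beta/(16nW)$. Letting $\delta\to0$ shows that, for each $\varepsilon$, the circuit is almost surely $\varepsilon$-settled at some time. This gives almost sure convergence. ∎

### 3.3 Circuits without negative loops

Let $B_1,\dots,B_k$ be the strongly connected components of a circuit with no negative loop, ordered so that no edge leads to an earlier component. We call them *blocks*.

**Observation 3.8.** *After a change of signs, each block is a driven excitatory circuit whose input depends only on the outputs of earlier blocks.*

*Proof.* A closed walk decomposes into cycles, so the product of its weights is positive. Fix a root in the block $B$. Any two walks from the root to $v\in B$ can be closed by the same return walk, so their products have the same sign $\chi_v$. Thus $\chi_u\chi_vw_{uv}>0$ for every edge inside $B$.

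When $\chi_v=-1$, replace $x_v,\ y_v,\ \theta_v,\ \varphi_v(r)$ by $-x_v,\ 1-y_v,\ -\theta_v,\ 1-\varphi_v(-r)$. The block now obeys (2) and (6), with weights $|w_{uv}|$ and with

$$g_v(t)=\text{const}+\chi_v\sum_{u\notin B}w_{uv}\,y_u(t-d_{uv}).$$

Each total drive changes at most in sign, so it stays in $[-W,W]$. ∎

After this change, the perturbed thresholds of a block are still uniform on a cube of side $\sigma$. We pass from lines to cubes as follows.

**Observation 3.9.** *Let $f\ge0$ be a Borel function supported on an axis-parallel cube of side $\sigma$ in $\mathbb R^m$. If $\int_0^\sigma f(\theta-s)\,ds\le\beta$ for every $\theta$, then the mean of $f$ on the cube is at most $m\beta/\sigma$.*

*Proof.* Every point of the cube has the form $\theta-s$, with $\theta$ on one of the $m$ upper facets and $s\in[0,\sigma]$. For each facet, the map $(\theta,s)\mapsto\theta-s$ preserves volume. So $\int f\le m\sigma^{m-1}\beta$. ∎

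*Proof of Theorem 1.1(b).* Put $\beta=\sigma\delta/(3n)$ and $H=16nW^2/\beta$. For $0\le j\le k$ let $\varepsilon_j=\varepsilon H^{j-k}$. Define $T_0=0$ and

$$T_j=T_{j-1}+1+C\,\frac{|B_j|W}{\tau\beta}\log\frac{2nW}{\tau\beta\varepsilon_0}.$$

Condition on the thresholds of $B_1,\dots,B_{j-1}$, and suppose these blocks are $\varepsilon_{j-1}$-settled at time $T_{j-1}$. The input to $B_j$ is then a fixed function. It varies by at most $\eta=W\varepsilon_{j-1}\le1$ after time $T_{j-1}+1$.

By Lemma 3.7 and Observation 3.9, the block $B_j$ is $\varepsilon_j$-settled at time $T_j$, except with conditional probability at most $3\beta|B_j|/\sigma=\delta|B_j|/n$. These probabilities sum to $\delta$. Finally,

$$\log(1/\varepsilon_0)\le\log(1/\varepsilon)+n\log H=O(n\mathcal L),$$

so $T_k=O\big(n^3W\mathcal L/(\tau\sigma\delta)\big)$. Almost sure convergence follows as in part (a). ∎

### 3.4 The algorithm

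A bound on the settling time does not by itself give an algorithm. Numerical errors grow from block to block, and the number of switchings must also be controlled. We handle both by simulating with a small amount of hysteresis.

*Proof of Theorem 1.2.* Let $\vartheta$ denote the perturbed thresholds. Let $T$ be the time in Theorem 1.1(b), rounded up, for $\varepsilon=1/2$ and failure probability $\delta/2$. Apart from that failure event, it suffices to decide whether $O$ fires during $[0,T]$. Put

$$\Lambda=\frac{2W}\tau,\qquad M=\frac{24n^2(T+1)}{\sigma\delta},\qquad\eta_k=\frac{\sigma\delta}{24n},\qquad\eta_{j-1}=\frac{\tau\eta_j}{MW}.$$

Every $\log(1/\eta_j)$ is polynomially bounded.

**Construction.** We compute piecewise constant outputs $\tilde y_v:[-1,T]\to\{0,1\}$, one block at a time. Let $\tilde x$ be the exact solution of (1) with $\tilde y$ in place of $y$. In block $B_j$, with $\eta=\eta_j$, we maintain two rules.

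1. If $\tilde x_v-\vartheta_v\ge2\eta$ then $\tilde y_v=1$. If $\tilde x_v-\vartheta_v\le-2\eta$ then $\tilde y_v=0$.
2. The output $\tilde y_v$ switches on only when $\tilde x_v-\vartheta_v\ge\eta$, and switches off only when $\tilde x_v-\vartheta_v\le-\eta$.

The initial outputs are chosen to satisfy rule 1. Switchings are placed on a uniform grid in $[0,T]$ of spacing $1/\lceil10\Lambda/\eta\rceil$, so a potential moves by at most $\eta/10$ per grid step.

To find the next switching, consider how each $\tilde x_v$ would continue if the block made no further switching. This continuation consists of monotone pieces $\alpha+\alpha'e^{-t/\tau_v}$, separated by the arrival times of the switchings already computed. We can evaluate $\tilde x_v-\vartheta_v$ with error $\eta/10$ in time polynomial in the parameters and the number of those switchings.

Suppose $v$ is off; the other case is symmetric. Evaluate at the first and last grid point of each piece in turn, until a computed value reaches $3\eta/2$, and then bisect within that piece. This either certifies that rule 1 holds up to time $T$, or finds a grid time at which rule 2 allows a switching and before which rule 1 holds. Carry out the earliest switching found in the block, and repeat.

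We abort if some neuron switches more than $1+\Lambda M$ times, so the running time is polynomial. Otherwise we answer YES exactly when $\tilde y_O=1$ somewhere in $[0,T]$.

**Analysis.** Condition on the thresholds of the blocks before $B_j$. Suppose that, for each neuron $u$ in those blocks, $\tilde y_u\ne y_u$ only on a set of times of measure at most $M\eta_{j-1}$. Then the computed and true inputs to $B_j$ satisfy $\int_0^T|\tilde g_v-g_v|\le\tau\eta$, where $\eta=\eta_j$.

Change signs as in Observation 3.8. Let $(x^\pm,y^\pm)$ be the solution of the block with its true input and with thresholds $\vartheta\mp3\eta$. Rule 1 and Lemma 3.6 give

$$y^-\le\tilde y\le y^+,\qquad x^--\eta\le\tilde x\le x^++\eta.\tag{9}$$

The true output $y$ also lies between $y^-$ and $y^+$. Hence $\tilde y_v=y_v$ outside the set

$$Z_v=\{t\in[-1,T]:y_v^-(t)\ne y_v^+(t)\}.$$

By (9), $Z_v$ also contains every time at which $|\tilde x_v-\vartheta_v|\le\eta$. By rule 2, the potential crosses this whole band between consecutive switchings, which takes time at least $2\eta/\Lambda$. So $v$ switches at most $1+\Lambda|Z_v|/(2\eta)$ times.

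By (8), Fubini's theorem and Observation 3.9, $\mathbb E|Z_v|\le6n\eta(T+1)/\sigma$. Thus $|Z_v|\le M\eta$ except with probability $\delta/(4n)$. When this holds for every $v\in B_j$, the algorithm does not abort in $B_j$, and the supposition above holds for the next block. Over all blocks, these failures have total probability at most $\delta/4$.

Finally, consider the block containing $O$. Along each line $\theta-s$, whether $O$ fires during $[0,T]$ is a monotone (increasing or decreasing) Boolean function of $s$. By (9), our answer can be wrong only when $s$ is within $3\eta$ of the jump of this function. By Observation 3.9, this has probability at most $6n\eta_k/\sigma=\delta/4$. The three failure probabilities sum to at most $\delta$. ∎

## 4 Computational hardness of continuous-time neural circuits

In this section all neurons are threshold neurons, all delays are $1$, and all time constants equal $\tau\le1/300$. We first build an excitatory simulator that needs an external clock. The three parts of Theorem 1.3 then use three different clocks.

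### 4.1 The simulator

We use four kinds of *gate*.

| Gate | Incoming weights | Threshold |
|---|---|---|
| copy | $1$ | $1/2$ |
| OR | $1,1$ | $1/2$ |
| AND | $1,1$ | $3/2$ |
| NOT | $-1$ | $-1/2$ |

Each threshold may be changed by up to $1/4$. Each initial potential lies between the least and the greatest possible drive of the gate.

**Observation 4.1.** *Let $t\ge-1$. If the Boolean function of a gate, evaluated on the outputs of its parents, equals $b$ throughout $(t,t')$, then the gate's output equals $b$ throughout $[t+1.01,\,t'+1]$.*

*Consequently, suppose a layered network of copy, OR and AND gates has depth $D$ and computes $\Psi$. If its input is at least $a$ on $(t,t')$, then its output is at least $\Psi(a)$ on $[t+1.01D,\,t'+D]$. The same holds with "at most" in both places, and that version remains true when gates are silenced.*

*Proof.* On $(t+1,t'+1)$ the drive is on the correct side of the threshold by a margin of at least $1/4$. The potential ranges over an interval of length at most $2$. Since $2e^{-3}<1/4$, it is on the correct side after time $3\tau\le0.01$. The second statement follows by induction on the layers. ∎

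Fix an instance $(\Phi,\omega)$ of Theorem 2.4. Encode a state by its $m$ bits together with their complements, and let $a_k\in\{0,1\}^{2m}$ encode $\Phi^k(\omega)$. Write each bit of $\Phi$, and its complement, in disjunctive normal form. This gives a layered network of copy, OR and AND gates that computes a monotone map $\Psi$ with $\Psi(a_k)=a_{k+1}$. It can be taken to have constant depth $D$ and fan-out at most $2$, with each input read once. Put $\ell=200(m+D+2)$.

**Construction of the simulator.** Let $c$ be an external neuron, the *clock*. For $1\le i\le2m$ there are an AND gate $r_i$ and an OR gate $p_i$. We write $r$ and $p$ for the vectors of their outputs.

* The clock feeds the root of a binary tree of copy gates, which has $2m$ leaves at a common distance at most $m+1$ from $c$. The parents of $r_i$ are the $i$th leaf and $p_i$.
* The gates $r_i$ are the inputs of the network for $\Psi$. Its $i$th output feeds a *line* of $9\ell/4-1-D$ copy gates.
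* The parents of $p_i$ are the two gates of the $i$th line at depths $7\ell/4-1$ and $9\ell/4-1$ from $r$.
* The neuron $O$ copies the gate $r_*$ that represents the output bit of $\Phi$.

**Initial condition.** The gates of the $i$th line start at potential $(a_0)_i$. All other gates start at $0$.

A *schedule* is an infinite sequence $t_0,t_1,\dots$ with $\ell-1\le t_0\le1.01\ell$ and $2\ell\le t_{k+1}-t_k\le2.02\ell$.

**Lemma 4.2.** *Let $(t_k)$ be a schedule.*

*(a) Suppose the instance is negative and $c$ is off outside $\bigcup_k[t_k,\,t_k+1.1\ell]$. Then $r_*$ and $O$ never fire, whichever gates are silenced.*

*(b) Suppose the instance is positive, no gate of the simulator is silenced, and $c$ is on throughout $[t_k+0.1\ell,\,t_k+0.9\ell]$ for all $k\le2^m$. Then $O$ fires.*

*Proof.* We use Observation 4.1 throughout.

(a) The hypothesis on the clock gives $r=0$ on $[-1,t_0]$ and on each interval $[t_k+1.11\ell,\,t_{k+1}]$. We show by induction that

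$$p\le a_k\quad\text{on }[t_k-0.1\ell,\ t_k+1.2\ell].\tag{10}$$

For $k=0$, suppose $(a_0)_i=0$. The network for $\Psi$, the $i$th line and $p_i$ all start at potential $0$, and $r=0$ until time $t_0$. So $p_i$ has potential $0$ until time $t_0+7\ell/4$.

Now assume (10) for $k$. Together with the intervals on which $r=0$, it gives

$$r\le a_k\quad\text{on }[t_k-0.8\ell,\ t_{k+1}].\tag{11}$$

The two routes from $r$ to $p$ have depths $7\ell/4$ and $9\ell/4$. Hence $p\le a_{k+1}$ on $[t_k+1.48\ell,\,t_k+3.75\ell]$, which contains the interval required in (10) for $k+1$.

So (11) holds for all $k$, and $r_*$ never fires. The potential of $O$ therefore stays at $0$.

(b) We show by induction that, for $k\le2^m$,

$$p\ge a_k\quad\text{on }[t_k,\ t_k+\ell].\tag{12}$$

If $(a_0)_i=1$, the $j$th gate of the $i$th line keeps potential $1$ until time $j-1$. So the last gate of that line is on throughout $[-1,\,2.2\ell]$, which gives (12) for $k=0$.

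Assume (12) for $k$. With the hypothesis on the clock, it gives $r\ge a_k$ on $[t_k+0.11\ell,\,t_k+0.9\ell]$. The short route then gives $p\ge a_{k+1}$ on $[t_k+1.88\ell,\,t_k+2.65\ell]$. The long route gives the same on $[t_k+2.39\ell,\,t_k+3.15\ell]$. These two intervals cover $[t_{k+1},\,t_{k+1}+\ell]$.

For some $k\le2^m$ the output bit of $\Phi^k(\omega)$ is $1$. Then $r_*$ is on for at least $0.79\ell$ time units, so $O$ fires. ∎

### 4.2 The excitatory ring

An *excitatory ring* is a directed cycle $c_1,\dots,c_{2\ell}$ with unit weights and thresholds in $[3/8,5/8]$. The neurons $c_1,\dots,c_\ell$ start within $1/8$ of potential $0$, and the others start within $1/8$ of potential $1$. In this subsection $\ell$ may be any positive integer.

**Lemma 4.3.** *(a) Whichever neurons are silenced, the switchings from off to on form a single finite or infinite sequence, the* rising front. *Its $j$th step occurs at $c_j$, with indices modulo $2\ell$. The first step occurs by time $0.01$, and consecutive steps are between $1$ and $1.01$ apart. If no neuron is silenced, the switchings from on to off likewise form a* falling front *starting at $c_{\ell+1}$.*

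*(b) Suppose no neuron is silenced and all thresholds are within $\beta$ of $1/2$, where $e^{-\ell}\le\beta\le1/8$. Let $\kappa=1+\tau\ln2$. For every $j\le\ell/(400\tau\beta)$, each front makes a $j$th step, and does so within $0.02\ell$ of time $j\kappa-1$.*

*Proof.* (a) A neuron can switch on only while its drive is $1$. It does so at most once in each maximal interval of drive $1$, and only within the first $3\tau$ time units of that interval. Such an interval begins either at time $0$ or one unit after the parent switched on. The only neuron that can start off with drive $1$ is $c_1$. So, apart from one initial switching of $c_1$, each switching from off to on is caused by one of the parent, and each causes at most one. The falling front is symmetric.

(b) We use induction on $j$, for both fronts together. Let $v$ be the neuron at which the $j$th step of one front is due. Its drive takes the new value one unit after step $j-1$, or at time $0$ if $j=1$. The drive keeps this value for at least $0.96\ell$ time units, because the other front is $\ell$ steps behind.

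Let $\rho$ be the distance of the potential of $v$ from the old value of the drive at the moment of the change. Then $v$ switches after a further time

$$\tau\ln\frac{1\pm\rho}{1/2+\xi}\qquad\text{for some }|\xi|\le\beta.$$

If $j\le\ell$, the drive has had its old value since time $0$, so $\rho\le\frac18e^{-(j-1)/\tau}$. If $j>\ell$, the induction hypothesis shows that it has had its old value for at least $0.96\ell$ time units, so $\rho\le2e^{-0.96\ell/\tau}\le\beta/2$.

In both cases the displayed time differs from $\tau\ln2$ by at most $\tau(2\rho+3\beta)$. The errors in the first $j$ steps therefore sum to at most $\tau+4j\tau\beta\le0.02\ell$. ∎

We record that this example matches Theorem 1.1(a).

**Proposition 4.4.** *Let $n$ be even, $\tau\le1/300$, $\sigma\le1$, $\delta\le1/16$ and $\sigma\delta\ge e^{-n/2}$. There is an excitatory threshold circuit with $n$ neurons and $W=1$ which, under the perturbation of Theorem 1.1(a), is still switching at time $\Omega\big(n/(\tau\sigma\delta)\big)$ with probability at least $2\delta$.*

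*Proof.* Take a ring with $2\ell=n$, thresholds $1/2$, and initial potentials $0$ and $1$. With probability $2\delta$, the perturbation is at most $\beta=2\sigma\delta$. Apply Lemma 4.3(b). ∎

### 4.3 The reductions

*Proof of Theorem 1.3(b).* Take a cycle $c_1,\dots,c_\ell$ in which $c_1$ is a NOT gate starting at potential $-1$, and the others are copy gates starting at $0$. Let $c=c_\ell$.

All these gates are initially off, and $c_1$ switches on by time $0.01$. From then on a single switching travels around the cycle forever, taking between $1$ and $1.01$ time units per gate. So the times $t_k$ at which $c$ switches on form a schedule, and each time $c$ stays on for between $\ell$ and $1.01\ell$ time units.

By Lemma 4.2, the circuit is non-trivial exactly when the instance is positive. This holds for all changes of the thresholds by at most $1/4$. The only negative weight is on the edge $(c_\ell,c_1)$, which lies on exactly one cycle. ∎

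*Proof of Theorem 1.3(a).* Let $x_1,\dots,x_\ell$ be the potentials in the preceding cycle, with unperturbed thresholds. Define

$$X_1=x_1+1,\qquad X_i=x_i\quad(2\le i\le\ell),\qquad X_{i+\ell}=1-X_i\quad(1\le i\le\ell).$$

Each $X_i$ equals $1/2$ only at isolated times. So, with all thresholds equal to $1/2$, the outputs corresponding to $X_i$ and $X_{i+\ell}$ are complementary almost everywhere. Substituting in (1) shows that $X$ is the solution of the excitatory ring with thresholds exactly $1/2$ and initial potentials $0$ and $1$.

The neuron $c_\ell$ of this ring thus produces the same clock signal as before. Using it as the clock makes the whole circuit excitatory. ∎

*Proof of Theorem 1.3(c).* We use an excitatory ring that can be tuned by silencing, and add a gadget that makes a badly tuned ring harmless.

**The tunable ring.** Take a ring $c_1,\dots,c_{2\ell}$ with thresholds $9/16$ and initial potentials $0$ and $1$ as above. After the perturbation, its thresholds $\vartheta_i$ lie in $[1/2,5/8]$.

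Give each $c_i$ its own $m$ *tuning neurons*, connected to it with weights $2^{-4},\dots,2^{-m-3}$. A tuning neuron has no parent, potential $0$ and threshold $-1/2$, so it is always on unless silenced.

Let $b_i<1/8$ be the total weight of the unsilenced tuning neurons of $c_i$. Subtracting $b_i$ from the potential of $c_i$ gives an excitatory ring in the sense of Section 4.2, with thresholds $\vartheta_i-b_i\in[3/8,5/8]$. For a suitable choice of tuning neurons, all these thresholds are within $\beta=2^{-m-3}$ of $1/2$.

**The clock.** The neuron $c_\ell$ feeds a NOT gate, which feeds a path of $\ell-1$ copy gates ending in a gate $q$. The clock $c$ is the AND of $c_\ell$ and $q$. These gates start at potential $0$. The only negative weight lies on no cycle.

**The bypass.** Let $N$ be the number of neurons so far, including those of the simulator. Add a path of $N$ further neurons, all starting at potential $0$. The first has threshold $-1/2$ and is always on. The others are copy gates, and the last is called $v_*$. Make $O$ the OR of $r_*$ and $v_*$.

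The circuit is non-trivial because of the bypass. Its degenerate circuits are therefore exactly the sets that make $O$ fire.

*Suppose the instance is negative,* and silence any set of neurons. By Lemma 4.3(a), the times at which $c_\ell$ switches on form an initial segment of a schedule $(t_k)$. The clock $c$ is off until the first of these times, or forever if there is none.

Let $t_k$ be one of these times, and consider any $t\ge t_k+1.01\ell$ before the next one. If $c_\ell$ is on at time $t$, then it has been on throughout $(t_k,t)$, so $q$ is off at time $t$ by Observation 4.1. Thus at each such $t$ at least one parent of $c$ is off. It follows that $c$ is off outside $\bigcup_k[t_k,\,t_k+1.1\ell]$.

By Lemma 4.2(a), $r_*$ never fires. So every degenerate circuit contains the whole bypass. In particular $v_*$ is vital, and every degenerate circuit has more than $N$ neurons.

*Suppose the instance is positive.* Silence the bypass, and choose the tuning neurons so that the effective thresholds are within $\beta$ of $1/2$. Lemma 4.3(b) then covers at least $6\ell\,2^m$ steps of each front. The neuron $c_\ell$ switches at steps $\ell,2\ell,3\ell,\dots$, taken alternately from the rising and the falling front.

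So, for every $k\le2^m$, the neuron $c_\ell$ is off for at least $0.96\ell$ time units before $t_k$, and on for at least $0.96\ell$ time units after it. By Observation 4.1, $q$ is on throughout $[t_k+0.05\ell,\,t_k+\ell]$. Hence $c$ is on throughout $[t_k+0.1\ell,\,t_k+0.9\ell]$, and $O$ fires by Lemma 4.2(b). We have found a degenerate circuit with at most $N$ neurons that omits $v_*$.

Both cases hold for every change of the thresholds by at most $1/16$. Since PSPACE is closed under complement, Problems 2 and 3 are both robustly PSPACE-hard. ∎

## 5 Corollaries of the settling theorem

We first show that the negative weight in Theorem 1.3(c) is needed for the hardness of Problem 2.

**Corollary 5.1.** *For excitatory threshold circuits, perturbed as in Theorem 1.1(b), the set of vital neurons can be found in smoothed polynomial time.*

*Proof.* By Lemma 3.5 with $s=s'$, silencing more neurons can only lower the outputs. So $v\neq O$ is vital exactly when the circuit is non-trivial and becomes trivial on deleting $v$ alone. Apply Theorem 1.2 to these $n$ circuits, with failure probability $\delta/n$ for each. ∎

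Finally, Theorem 3.2 applies beyond neural circuits. A $C^1$ vector field $F$ on $\mathbb R^n$ is *cooperative* if $\partial F_v/\partial z_u\ge0$ for all $u\ne v$.

**Corollary 5.2.** *Let $F$ be cooperative and fix $z_0\in\mathbb R^n$. Suppose that, for all $s\in[0,\sigma]$, the solutions of*
$$\dot z=F(z)+s,\qquad z(0)=z_0,$$
*stay in one axis-parallel cube of side $R$ and satisfy $\|\dot z\|_\infty\le\Lambda$. Let $\varepsilon>0$ and $\delta\in(0,1]$, and draw $s$ uniformly from $[0,\sigma]$. With probability at least $1-\delta$, every coordinate of $z$ has total variation at most $\varepsilon$ after time*
$$C\,\frac{nR}{\sigma\delta}\,\log\Big(2+\frac{nR\Lambda}{\sigma\delta\varepsilon}\Big).$$
*For almost every $s$, the solution converges to an equilibrium.*

*Proof.* We use Kamke's comparison theorem (see [15]): if two solutions have inputs $s\le s'$, and the first is at most the second at some time, then this remains true at all later times.

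Choose $L>0$ so large that $z\mapsto z+F(z)/L$ is order-preserving on the cube. Rescale time by the factor $L$, so that the equation becomes $\dot z=F(z)/L+s$ with $s\in[0,\sigma/L]$.

Take a solution with input $s$, possibly shifted in time, and a solution with input $s'>s$. Once they are ordered, their difference $\Delta$ stays nonnegative and satisfies $\dot\Delta\ge-\Delta+(s'-s)$. This gives (F2) and (F3) with $\tau=1$. Property (F1) holds with $\Lambda/L$ in place of $\Lambda$.

Apply Theorem 3.2 with $\beta=\sigma\delta/L$ and return to the original time scale. The factor $L$ cancels both inside and outside the logarithm, which gives the stated bound. Letting $\delta\to0$ shows that the solution converges for almost every $s$. The limit is an equilibrium because $F$ is continuous. ∎
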